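# How Cross-Entropy Rebuilds a Polytope from Its Edges: Tied Embeddings Beyond Cycle Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a model that sees only the edges of a graph learn its shape exactly? Behnia and Thrampoulidis showed that tied embeddings trained with softmax cross-entropy on a cycle are optimal when they form a regular polygon. We prove that this is the planar case of a result that holds in every dimension. Take the edge graph of the convex hull of an orbit of a finite reflection group in $\mathbb R^r$, with any invariant transition probabilities. Apart from a degeneracy that we characterize exactly, the optimal embeddings have rank $r$ and are the vertices of a convex polytope whose edge graph is the training graph. This covers tori, hypercubes, Hamming and Johnson graphs, and the $m!$ permutations of $m$ items under adjacent swaps, where the rank is $m-1$. The rank stays exactly $r$ under all small perturbations of the target, including dense and asymmetric ones. On cycles we remove symmetry altogether: the rank is at most two for all irreducible transition weights. The main tool is a sharp inequality that compares an orbit in an arbitrary representation of a reflection group with the corresponding polytope, one distance at a time.

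## 1 Introduction

Embedding models such as node2vec turn co-occurrence statistics into geometry (Grover & Leskovec, 2016), and several recent works ask what happens when the statistics are symmetric. For quadratic proxies of the loss, translation symmetry produces Fourier modes (Karkada et al., 2026), and general group symmetry produces matrix elements of irreducible representations (Storan et al., 2026). For the cross-entropy (CE) loss with untied embeddings, Du et al. (2026) show that symmetries of the targets pass to the optimal logits.

Tied embeddings show a stronger effect. Noroozizadeh et al. (2025) observed that models trained on the edges of cycles, path-stars and other graphs arrange the nodes according to the global shape of the graph, which they call *geometric memory*. In their node2vec model, the embeddings become low-rank without a bottleneck or a regularizer. Symmetry does not explain this, since it does not say which representations are absent.

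The closest result to ours is Theorem 5.3 of Behnia & Thrampoulidis (2026). For the uniform walk on a cycle with $n\ge5$ nodes, they prove that the optimum is a regular $n$-gon. Their proof diagonalizes circulant matrices and eliminates the higher frequencies by a trigonometric inequality. They leave other graphs open.

We use a geometric argument in place of the Fourier one. As in the theory of tensegrities (Connelly, 1982), the optimality conditions imply that the embeddings cannot be pulled further apart while their edge lengths are held fixed. The task is then to identify the configurations that cannot be pulled apart. For reflection groups, Kassabov (2011) showed that the defining representation determines the spectral gap, and the resulting spectral embeddings are studied by Ivrissimtzis & Peyerimhoff (2013) and Ivrissimtzis et al. (2024). A spectral gap controls the *average* squared distance between nodes. For CE this is not enough, because the softmax weights the pairs unevenly, in a way that depends on the solution. We build on Kassabov's method to control *every* distance.

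Secs. 2–4 give the setup, the optimality conditions and a first example. In Sec. 5 we prove the following. (1) On the graph of any reflection polytope, with any invariant weights, the optimum is again a reflection polytope, and we determine exactly when it has the same edge graph. (2) In that case its rank is constant on a whole neighborhood of the target. (3) On a cycle with arbitrary weights, possibly directed and with self-loops, the optimum is a planar convex polygon or lies on a line. (4) On a path-star with $k$ identical arms, it consists of $k$ straight rays and has rank $k-1$.

## 2 Setup

Let $G=(V,E)$ be a graph with $n$ nodes. A *target* is a nonnegative matrix $\mathbf Y$, where $Y_{ij}$ is the weight of the bigram $j\to i$. It is a *target on $G$* if $Y_{ij}=0$ for all distinct nonadjacent $i,j$. All targets are assumed irreducible, meaning that the bigrams of positive weight form a strongly connected digraph. The tied model has embeddings $\mathbf W\in\mathbb R^{n\times d}$ with rows $w_i$, and loss

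$$\mathcal L(\mathbf W)=-\sum_{i,j}Y_{ij}\log\frac{e^{\langle w_i,w_j\rangle}}{\sum_k e^{\langle w_k,w_j\rangle}}.\tag{1}$$

By the *geometry* of $\mathbf W$ we mean the Gram matrix $\mathbf K(\mathbf W)$ of the centered rows $w_i-\bar w$. Its rank is the dimension of their affine span.

We use standard facts about reflection groups (Humphreys, 1990, Ch. 1). Let $\Gamma\subset O(r)$ be a finite group generated by reflections, with no nonzero fixed vector. Let $\alpha_1,\dots,\alpha_r$ be unit simple roots and $s_1,\dots,s_r$ their reflections. Then $\langle\alpha_a,\alpha_b\rangle=-\cos(\pi/m_{ab})$, where $m_{ab}$ is the order of $s_as_b$. Let $\omega_1,\dots,\omega_r$ be the basis dual to the roots. For $J\subseteq[r]$, let $\Gamma_J=\langle s_a:a\in J\rangle$. The *components* of $\Gamma$ are those of the graph on $[r]$ that joins $a,b$ when $m_{ab}\ge3$.

**Definition 2.1** (Reflection polytope). Fix $T\subseteq[r]$ meeting every component, and put $x(t)=\sum_{a\in T}t_a\omega_a$ for $t\in\mathbb R^T$. When all $t_a>0$, we call $P(t)=\operatorname{conv}(\Gamma x(t))$ a reflection polytope.

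This is Wythoff's construction (Maxwell, 1989). The polytope has dimension $r$. Its vertices are indexed by the cosets $V=\Gamma/\Gamma_{[r]\setminus T}$: if $o$ is the identity coset and $i=go$, the vertex is $x_i(t)=gx(t)$. Its edges are the pairs $\{go,gs_ao\}$ with $g\in\Gamma$ and $a\in T$. Such an edge has *type* $a$ and length $2t_a$. In particular, the edge graph does not depend on $t$.

For every $t\in\mathbb R^T$ the points $x_i(t)$ are well defined and sum to zero. We write $\mathbf K_t$ for their Gram matrix.

## 3 Preliminaries

Put $\beta_i=\langle w_i-\bar w,\bar w\rangle$. Then $\langle w_i,w_j\rangle$ equals $K_{ij}+\beta_i$ up to a term that depends only on $j$. Hence (1) equals the convex function

$$F(\mathbf K,\beta)=-\sum_{i,j}Y_{ij}\log\frac{e^{K_{ij}+\beta_i}}{\sum_ke^{K_{kj}+\beta_k}},\qquad \mathbf K\succeq0,\quad \mathbf K\mathbf 1=0,\quad\mathbf 1^\top\beta=0.\tag{2}$$

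**Lemma 3.1** (Convex relaxation). *Problem (2) has a unique minimizer $(\mathbf K^\star,\beta^\star)$. It is continuous in $\mathbf Y$ and invariant under every permutation that preserves $\mathbf Y$. Moreover:*

1. *If $d>\operatorname{rank}\mathbf K^\star$, then $\mathbf K(\mathbf W)\to\mathbf K^\star$ along every minimizing sequence of (1).*
2. *If $\beta^\star=0$ and $d\ge\operatorname{rank}\mathbf K^\star$, then the global minimizers of (1) are exactly the $\mathbf W$ with $\mathbf W\mathbf W^\top=\mathbf K^\star+\sigma\mathbf 1\mathbf 1^\top$ for some $\sigma\ge0$.*

Define the fitted weights $\mathbf Q$ and the *stress* $\mathbf\Lambda$ by

$$Q_{ij}=\Big(\sum_kY_{kj}\Big)\frac{e^{K^\star_{ij}+\beta^\star_i}}{\sum_ke^{K^\star_{kj}+\beta^\star_k}},\qquad \mathbf\Lambda=\tfrac12\big[(\mathbf Q-\mathbf Y)+(\mathbf Q-\mathbf Y)^\top\big].$$

**Lemma 3.2** (KKT conditions). *We have $\mathbf\Lambda\succeq0$, $\mathbf\Lambda\mathbf 1=0$ and $\mathbf\Lambda\mathbf K^\star=0$.*

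Both lemmas are proved in App. A.1. We say that points $(z'_i)$ *stretch* points $(z_i)$ if $\|z'_i-z'_j\|\ge\|z_i-z_j\|$ for all $i,j$, with equality on the edges of $G$. The two configurations may lie in different spaces. The next lemma is the stress-energy argument of Connelly (1982).

**Lemma 3.3** (No stretching). *Let $\mathbf Y$ be a target on $G$, and let $(z_i)$ have Gram matrix $\mathbf Z$ with $\langle\mathbf\Lambda,\mathbf Z\rangle=0$. If $(z_i')$ stretches $(z_i)$, then the two configurations have the same pairwise distances.*

*Proof.* Let $\mathbf Z'$ be the Gram matrix of $(z'_i)$. By Lem. 3.2,

$$0\le\langle\mathbf\Lambda,\mathbf Z'-\mathbf Z\rangle=-\tfrac12\sum_{i,j}\Lambda_{ij}\big(\|z'_i-z'_j\|^2-\|z_i-z_j\|^2\big).$$

Only distinct nonadjacent pairs contribute, and for these $\Lambda_{ij}=(Q_{ij}+Q_{ji})/2>0$. So every difference vanishes. ∎

## 4 Warm-up: MSE versus CE on the Hypercube

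Consider the uniform walk on $\{\pm1\}^r$ with $r\ge3$ odd. Its eigenvectors are the parity functions $\chi_S$, $S\subseteq[r]$, with eigenvalues $1-2|S|/r$. The mean-squared-error (MSE) proxy of the tied loss retains all nonconstant modes with positive eigenvalue (Behnia & Thrampoulidis, 2026, Sec. 4). It therefore predicts rank $2^{r-1}-1$.

For CE, symmetry gives $\mathbf K^\star=\sum_{S\neq\emptyset}c_S\chi_S\chi_S^\top$ with $c_S\ge0$. Two nodes that differ in the coordinates $D$ are at squared distance

$$4\sum_{|S\cap D|\text{ odd}}c_S\ \le\ \sum_{a\in D}\Big(4\sum_{S\ni a}c_S\Big).$$

This is a form of the inequality of Enflo (1969). The right side is the squared distance in a rectangular box with the same edge lengths. The box thus stretches the optimum, and by Lem. 3.3 the optimum is a box, of rank at most $r$.

This calculation uses the commutativity of the group. In general, $\mathbf K^\star$ has matrix-valued Fourier coefficients, and we need a different way to find the stretching.

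## 5 CE Loss

We treat invariant targets on reflection polytopes in Sec. 5.1 and relax the symmetry in Sec. 5.2.

### 5.1 Invariant Targets

Let $G$ be the graph of a reflection polytope. Let $\mathbf Y$ be a column-stochastic, $\Gamma$-invariant target on $G$ that is positive on every edge. Self-loops are allowed. Write $p_a$ for the probability that a step uses an edge of type $a$, and define

$$h(t)=\log\sum_{i\in V}e^{-\|x_i(t)-x(t)\|^2/2}+2\sum_{a\in T}p_at_a^2.\tag{3}$$

We say that a component $C$ *collapses* if

$$\mathbf\Omega_C:=\big(2p_a\delta_{ab}-\langle\omega_a,\omega_b\rangle\big)_{a,b\in T\cap C}\succeq0.$$

**Theorem 5.1** (Main result). *The function $h$ has a unique minimizer $t^\star$ over $t\ge0$, and the following hold.*

1. *We have $\mathbf K^\star=\mathbf K_{t^\star}$ and $\beta^\star=0$. Thus, for every $d\ge r$, the global minimizers of (1) are exactly the embeddings with*
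$$\langle w_i,w_j\rangle=\langle x_i(t^\star),x_j(t^\star)\rangle+\sigma\quad\text{for all } i,j\text{ and some }\sigma\ge0.$$
2. *For each component $C$, the entries $t^\star_a$ with $a\in T\cap C$ are all zero if $C$ collapses, and all positive otherwise.*
3. *If no component collapses, then $\operatorname{rank}\mathbf K^\star=r$ and the optimal embeddings are the vertices of a congruent copy of $P(t^\star)$. Two nodes are adjacent in $G$ if and only if their embeddings span an edge of the convex hull.*

The function $h$ is convex in the variables $t_a^2$, so the whole training problem reduces to a convex program in at most $r$ variables. For the uniform walk on the $n$-cycle, $\Gamma$ is dihedral, $|T|=1$ and $\mathbf\Omega=2-1/\sin^2(\pi/n)$. This is negative exactly when $n\ge5$, which recovers the theorem of Behnia & Thrampoulidis (2026) and shows that their hypothesis on $n$ is necessary. More generally, collapse is rare.

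**Corollary 5.2.** *For the uniform walk, no component collapses unless $G$ is complete multipartite or is the Cartesian product of a complete graph with an edge. In particular, none collapses if $G$ has diameter at least three.*

The uniform walk therefore gives the following optima.

| Graph | Nodes | Optimal geometry | Rank |
|---|---|---|---|
| Product of $m\ge2$ cycles | $n_1\cdots n_m$ | product of regular polygons | $2m$ |
| Hypercube, $r\ge3$ | $2^r$ | cube | $r$ |
| Hamming graph, $m\ge2$, $q\ge3$ | $q^m$ | product of simplices | $m(q-1)$ |
| Johnson graph, $m\ge5$, $2\le k\le m-2$ | $\binom mk$ | hypersimplex | $m-1$ |
| Permutations under adjacent swaps, $m\ge3$ | $m!$ | permutohedron | $m-1$ |
| Graph of the $E_8$ root polytope | $240$ | $E_8$ root system | $8$ |

The theorem rests on the following inequality, which does not involve the loss.

**Theorem 5.3** (Stretching of orbits). *Let $\rho$ be any finite-dimensional orthogonal representation of $\Gamma$. Suppose that $\|v-\rho(s_a)v\|\le2t_a$ for all $a\in[r]$, and put $x=\sum_at_a\omega_a$. Then*

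$$\|\rho(g)v-\rho(g')v\|\le\|gx-g'x\|\qquad\text{for all }g,g'\in\Gamma.$$

The inequality is sharp for all pairs at once, since $v=x$ in the defining representation satisfies the hypothesis. To prove it, we send the center of each face of $\operatorname{conv}(\Gamma x)$ to the average of the corresponding points in the orbit of $v$. Along a flag of faces, the steps between consecutive centers are mutually orthogonal on both sides. The subspace estimates of Kassabov (2011) show that no step gets longer. The piecewise affine extension is thus 1-Lipschitz on each piece, and by convexity on the whole polytope.

Together with Lem. 3.3, this forces the optimum to be an orbit in the defining representation. A sign argument then shows that the edge lengths within a component vanish together or not at all. Details are in Apps. A.2–A.4.

**Remark 5.4.** The optimum is not in general spanned by the top eigenvectors of $\mathbf Y$. On the product of an $N$-cycle and a 5-cycle, it uses only the first harmonic of each factor. Yet $\Theta(N)$ unused harmonics of the long cycle have a larger eigenvalue than the first harmonic of the short one.

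### 5.2 Targets with Less Symmetry

Empirical bigram counts are rarely exactly invariant, and smoothed labels are not sparse. One might expect either change to add small nonzero eigenvalues to $\mathbf K^\star$. For small changes this does not happen.

**Theorem 5.5** (Stability). *In the setting of Thm. 5.1, suppose that no component collapses. There is $\delta>0$ such that every nonnegative $\mathbf Y'$ with $\|\mathbf Y'-\mathbf Y\|<\delta$ has an optimal geometry of rank exactly $r$. No symmetry or sparsity of $\mathbf Y'$ is required.*

In particular, the rank is $r$ under sufficiently weak label smoothing. By Hoeffding's inequality, it is also $r$ with probability $1-e^{-\Omega(N)}$ when the model is trained on $N$ independent bigrams drawn from a fixed such $\mathbf Y$.

On cycles, the target need not be close to an invariant one.

**Theorem 5.6** (Arbitrary cycles). *For every irreducible target on a cycle, $\operatorname{rank}\mathbf K^\star\le2$. If the rank is two, then $\mathbf K^\star$ is the geometry of a strictly convex $n$-gon whose vertices appear in the order of the cycle.*

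Lower rank cannot be excluded. If one edge has weight zero, the remaining path is stretched by a straight one, and the rank is at most one.

The method also applies to the main example of Noroozizadeh et al. (2025), which is not vertex-transitive. A *path-star* consists of $k$ paths of $\ell$ edges that share one endpoint, the root.

**Theorem 5.7** (Path-stars). *Let $k,\ell\ge2$, and let $\mathbf Y$ be an irreducible target on the path-star that is invariant under permutations of the arms. Let $u_1,\dots,u_k$ be unit vectors forming a centered regular simplex. There are $0<R_1<\dots<R_\ell$ such that $\mathbf K^\star$ is the geometry of the configuration with the root at $0$ and node $i$ of arm $a$ at $R_iu_a$. Its rank is $k-1$, whatever the value of $\ell$.*

These three results are proved in Apps. A.5–A.7.

**Remark 5.8.** Both symmetry hypotheses of Thm. 5.1 matter. The 3-cube contains an 8-cycle. By Thm. 5.5, a target that is positive on all edges of the cube but close to the walk on that cycle has rank two. So the polytope need not be recovered from non-invariant weights.

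Nor is vertex-transitivity of the polytope enough. For $n\ge6$, the points $(\cos\theta,\sin\theta,\cos2\theta,\sin2\theta)$ with $\theta\in\frac{2\pi}n\mathbb Z$ span a vertex-transitive 4-polytope whose graph is complete. The column-wise softmax of the identity matrix is an invariant target on this graph. A regular simplex fits it exactly, so the optimum has rank $n-1>4$.

## 6 Discussion and Limitations

On these graphs, low rank has a geometric cause. Softmax gives positive probability to every unobserved pair, so all such pairs repel, and the embeddings spread until the edges prevent further stretching. For reflection polytopes this happens in the dimension of the polytope, even when the number of nodes is exponentially larger.

Our results describe global optima and minimizing sequences, and we do not analyze gradient descent. The radius $\delta$ in Thm. 5.5 depends on the graph and the target, and we have not estimated it. The rank under strong label smoothing, and under general non-invariant weights in dimension three and higher, remains open.

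## A Proofs

### A.1 Proof of Lems. 3.1 and 3.2

**Existence.** Since log-sum-exp dominates the maximum,

$$F\ge\Phi_{\mathbf Y}(\mathbf K,\beta):=\sum_{i,j}Y_{ij}\Big[\max_k(K_{kj}+\beta_k)-K_{ij}-\beta_i\Big]\ge0.$$

Suppose $\Phi_{\mathbf Y}=0$, and write $\mathbf K$ as the Gram matrix of points $z_i$. Whenever $Y_{ij}>0$ we have $K_{ij}+\beta_i\ge K_{jj}+\beta_j$, that is,

$$\big(\beta_i+\tfrac12\|z_i\|^2\big)-\big(\beta_j+\tfrac12\|z_j\|^2\big)\ge\tfrac12\|z_i-z_j\|^2.$$

Sum this along a closed walk through all nodes. The left side telescopes, so all $z_i$ coincide and all $\beta_i$ coincide. Centering gives $(\mathbf K,\beta)=0$. By homogeneity and compactness, $\Phi_{\mathbf Y}\ge c\|(\mathbf K,\beta)\|$ on the feasible cone for some $c>0$. Hence a minimizer exists.

**Uniqueness.** Every column of $\mathbf Y$ is nonzero. So the Hessian of $F$ vanishes in a centered direction $(\mathbf H,\gamma)$ only if $H_{ij}+\gamma_i$ is independent of $i$ for each $j$. Summing over $j$ shows that $\gamma$ is constant, hence zero. Each column of $\mathbf H$ is then constant, hence zero. Thus $F$ is strictly convex, which gives uniqueness and invariance.

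**Continuity.** A nonnegative $\mathbf Y'$ near $\mathbf Y$ satisfies $\mathbf Y'\ge\mathbf Y/2$ entrywise. It is therefore irreducible, and $\Phi_{\mathbf Y'}\ge\Phi_{\mathbf Y}/2$. So the minimizers stay bounded as $\mathbf Y'\to\mathbf Y$. Each of their limit points minimizes $F$ and thus equals $(\mathbf K^\star,\beta^\star)$.

**Parts 1 and 2.** Realize $\mathbf K^\star$ by points $z_i$ in dimension $\operatorname{rank}\mathbf K^\star$, and put $w_i=(z_i,\tau+\beta_i^\star/\tau)$. Then

$$\langle w_i,w_j\rangle=K^\star_{ij}+\beta_i^\star+(\tau^2+\beta^\star_j)+O(\tau^{-2}).$$

Letting $\tau\to\infty$ gives $\inf\mathcal L=\min F$, and Part 1 follows from coercivity and uniqueness. If $\beta^\star=0$, then $w_i=z_i$ attains $\min F$. The minimizers are then the $\mathbf W$ with $\mathbf K(\mathbf W)=\mathbf K^\star$ and $\beta=0$. This is the condition in Part 2, with $\sigma=\|\bar w\|^2$.

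**Lem. 3.2.** The gradient of $F$ with respect to the logits is $\mathbf Q-\mathbf Y$, whose columns sum to zero. Stationarity in $\beta$ makes $(\mathbf Q-\mathbf Y)\mathbf 1$ a constant vector. Its entries sum to zero, so it vanishes, and $\mathbf\Lambda\mathbf 1=0$. The directions $ff^\top$ with $f\perp\mathbf 1$ are feasible, so $\mathbf\Lambda\succeq0$. Rescaling $\mathbf K^\star$ gives $\langle\mathbf\Lambda,\mathbf K^\star\rangle=0$. For positive semidefinite matrices this implies $\mathbf\Lambda\mathbf K^\star=0$. ∎

### A.2 Proof of Thm. 5.3

Write $\Pi_U$ for the orthogonal projection onto a subspace $U$. The cosine of the Friedrichs angle between two subspaces is

$$c(U,U')=\sup\{|\langle u,u'\rangle|:\ u\in U,\ u'\in U',\ u,u'\perp U\cap U',\ \|u\|,\|u'\|\le1\}.$$

If $u\in U$ and $u\perp U\cap U'$, then $\|\Pi_{U'}u\|\le c(U,U')\|u\|$. We also use the classical identity $c(U^\perp,U'^\perp)=c(U,U')$ (Kassabov, 2011, Lem. 3.9). The following estimates, and the idea of iterating them, come from Kassabov's work. We prove them in the form we need.

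**Lemma A.1.** *Let $0\le c,c_{ij}<1$.*

1. *If $c(U,U')\le c$, $\operatorname{dist}(w,U)\le t$ and $\operatorname{dist}(w,U')\le t'$, then*
$$\|\Pi_Uw-\Pi_{U\cap U'}w\|\le\frac{t'+ct}{\sqrt{1-c^2}}.$$
2. *If $c(U_i,U_j)\le c_{ij}$ for $1\le i<j\le3$, then*
$$c(U_1\cap U_3,U_2\cap U_3)\le\frac{c_{12}+c_{13}c_{23}}{\sqrt{(1-c_{13}^2)(1-c_{23}^2)}}.$$

*Proof.* (1) Subtracting $\Pi_{U\cap U'}w$, we may assume $w\perp U\cap U'$. If $\Pi_Uw=0$ there is nothing to prove. Otherwise write $\Pi_Uw=\lambda u$ with $\lambda>0$ and $\|u\|=1$. Put $\kappa=\|\Pi_{U'}u\|\le c$ and $z=u-\Pi_{U'}u$. Then $z\perp U'$ and $\|z\|^2=\langle z,u\rangle=1-\kappa^2$. Also,

$$\|z-\Pi_Uz\|^2\le\|z\|^2-\langle z,u\rangle^2=\kappa^2(1-\kappa^2).$$

Therefore

$$\lambda(1-\kappa^2)=\langle z,w\rangle-\langle z-\Pi_Uz,\,w-\Pi_Uw\rangle\le(t'+\kappa t)\sqrt{1-\kappa^2}.$$

The resulting bound on $\lambda$ is nondecreasing in $\kappa$, which proves the claim.

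(2) Replace the ambient space by $U_1+U_2$, and $U_3$ by its intersection with this space. The pairwise intersections are unchanged, and no cosine increases. Let $N_i=U_i^\perp$ in the new ambient space. Now $N_1\cap N_2=0$, so $|\langle n_1,n_2\rangle|\le c_{12}\|n_1\|\|n_2\|$ for all $n_i\in N_i$.

For $i=1,2$, the orthogonal complement of $U_i\cap U_3$ inside $U_3$ is $\Pi_{U_3}N_i$. By the complement identity, it suffices to bound the cosine between vectors $y_i=\Pi_{U_3}n_i$. We may choose $n_i\perp N_i\cap N_3$. Then $\|\Pi_{N_3}n_i\|\le c_{i3}\|n_i\|$, and so $\|y_i\|\ge\sqrt{1-c_{i3}^2}\,\|n_i\|$. Finally,

$$|\langle y_1,y_2\rangle|=|\langle n_1,n_2\rangle-\langle\Pi_{N_3}n_1,\Pi_{N_3}n_2\rangle|\le(c_{12}+c_{13}c_{23})\|n_1\|\|n_2\|.\qquad∎$$

We now prove the theorem. By increasing the $t_a$ slightly and passing to the limit, we may assume they are all positive. Let $H$ be the space of $\rho$, and let $H_J$ be the subspace fixed by $\Gamma_J$. Put $v_J=\Pi_{H_J}v$. Likewise, let $x_J$ be the projection of $x$ onto $\{\alpha_a:a\in J\}^\perp$, which is the average of $\Gamma_Jx$. We write $Ja$ for $J\cup\{a\}$.

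**Step 1: a recursion in the defining representation.** For $a\notin J$, let $\alpha_a^J$ be the normalized projection of $\alpha_a$ onto $\{\alpha_e:e\in J\}^\perp$. For distinct $a,b\notin J$, put

$$c^J_{ab}=-\langle\alpha^J_a,\alpha^J_b\rangle,\qquad t^J_a=\langle x,\alpha_a^J\rangle.$$

Then $x_J-x_{Ja}=t_a^J\alpha_a^J$, and $|c^J_{ab}|<1$ by linear independence. Gram–Schmidt gives $\alpha_a^{Je}=(\alpha_a^J+c^J_{ae}\alpha_e^J)/\sqrt{1-(c^J_{ae})^2}$. Hence

$$t_a^{Je}=\frac{t_a^J+c^J_{ae}t_e^J}{\sqrt{1-(c^J_{ae})^2}},\qquad c_{ab}^{Je}=\frac{c^J_{ab}+c^J_{ae}c^J_{be}}{\sqrt{(1-(c^J_{ae})^2)(1-(c^J_{be})^2)}}.\tag{4}$$

Since $t_a^\emptyset=t_a>0$ and $c^\emptyset_{ab}=\cos(\pi/m_{ab})\ge0$, all $t_a^J$ are positive and all $c_{ab}^J$ are nonnegative.

**Step 2: comparison with $\rho$.** We show by induction on $|J|$ that

$$\|v_J-v_{Ja}\|\le t_a^J\quad(a\notin J),\qquad c(H_{Ja},H_{Jb})\le c^J_{ab}\quad(a\ne b,\ a,b\notin J).\tag{5}$$

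For $J=\emptyset$, the first bound holds because $v-v_{\{a\}}=(v-\rho(s_a)v)/2$. For the second, split $H$ orthogonally into real irreducible representations of the dihedral group $\langle s_a,s_b\rangle$. The fixed spaces of $s_a$ and $s_b$ split accordingly. A one-dimensional summand contributes cosine zero. In a two-dimensional summand, the fixed spaces are distinct lines whose angle is a multiple of $\pi/m_{ab}$. So the cosine is at most $\cos(\pi/m_{ab})$.

To pass from $J$ to $Je$, note that $H_{Ja}\cap H_{Je}=H_{Jae}$. Apply Lem. A.1(1) with $w=v_J$, $U=H_{Je}$ and $U'=H_{Ja}$. Apply Lem. A.1(2) to $H_{Ja},H_{Jb},H_{Je}$. The resulting bounds are exactly the right sides of (4).

**Step 3: a 1-Lipschitz map.** Let $P=\operatorname{conv}(\Gamma x)$. Since all $t_a>0$, the map $g\Gamma_J\mapsto\operatorname{conv}(g\Gamma_Jx)$ is an order isomorphism from the cosets of the subgroups $\Gamma_J$ to the nonempty faces of $P$ (Davis, 2008, Sec. 7.3). The average of the vertices of this face is $gx_J$. Thus the barycentric subdivision of $P$ has maximal simplices

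$$\operatorname{conv}(gx_{J_0},\dots,gx_{J_r}),\qquad\emptyset=J_0\subset J_1\subset\dots\subset J_r=[r],\quad|J_k|=k.$$

Set $\varphi(gx_J)=\rho(g)v_J$. This is well defined because $\Gamma_J$ fixes $v_J$. Extend $\varphi$ affinely on each simplex, which gives a continuous map $P\to H$.

On a maximal simplex, the linear part of $\varphi$ sends

$$g(x_{J_{k-1}}-x_{J_k})\ \longmapsto\ \rho(g)(v_{J_{k-1}}-v_{J_k}),\qquad k=1,\dots,r.$$

On each side, these are successive differences of projections onto nested subspaces, so they are mutually orthogonal. The vectors on the left are nonzero and form a basis of $\mathbb R^r$. By (5), no image is longer than its preimage. So the linear part has operator norm at most one.

Since $P$ is convex, the segment from $gx$ to $g'x$ lies in $P$. It splits into finitely many pieces, each inside one simplex, and $\varphi$ lengthens none of them. As $\varphi(gx)=\rho(g)v$ and $\varphi(g'x)=\rho(g')v$, the theorem follows. ∎

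### A.3 Proof of Thm. 5.1

By Lem. 3.1, $\mathbf K^\star$, $\beta^\star$, $\mathbf Q$ and $\mathbf\Lambda$ are $\Gamma$-invariant. Transitivity gives $\beta^\star=0$.

**Lemma A.2.** *If $\mathbf Z\succeq0$ is $\Gamma$-invariant, $\mathbf Z\mathbf 1=0$ and $\langle\mathbf\Lambda,\mathbf Z\rangle=0$, then $\mathbf Z=\mathbf K_t$ for some $t\ge0$.*

*Proof.* Let $z_i$ be the columns of $\mathbf Z^{1/2}$, and let $\rho$ be the permutation representation on $\mathbb R^V$. It commutes with $\mathbf Z^{1/2}$, so $z_{go}=\rho(g)z_o$. Put $t_a=\|z_o-\rho(s_a)z_o\|/2$, which is zero for $a\notin T$. An edge of type $a$ has length $2t_a$ in both $(z_i)$ and $(x_i(t))$. By Thm. 5.3, the second configuration stretches the first. By Lem. 3.3, their distances agree. Both are centered, so their Gram matrices agree. ∎

**Part 1.** The lemma gives $\mathbf K^\star=\mathbf K_{t^\star}$ for some $t^\star\ge0$. All $x_i(t)$ have the same norm, so $(\mathbf K_t)_{ij}=\|x(t)\|^2-\frac12\|x_i(t)-x_j(t)\|^2$. Substituting in (2) and using transitivity gives $F(\mathbf K_t,0)=nh(t)$. The edge lengths determine $t\ge0$ from $\mathbf K_t$, so $t^\star$ is the unique minimizer of $h$. The description of the embeddings is Lem. 3.1(2).

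**Part 2.** For $i=go$ we have $\|x_i(t)-x(t)\|^2=t^\top\mathbf B^it$, where

$$B^i_{ab}=\langle\omega_a-g\omega_a,\omega_b-g\omega_b\rangle=\langle\omega_a,\omega_b-g\omega_b\rangle+\langle\omega_b,\omega_a-g\omega_a\rangle.$$

Each $\omega_a-g\omega_a$ is a nonnegative combination of simple roots (Humphreys, 1990, Sec. 1.12), so $B^i_{ab}\ge0$. This also shows that $t^\top\mathbf B^it$ is concave in the variables $t_a^2$, and hence that $h$ is convex in them.

Since $\Gamma$ has no nonzero fixed vector, the average of $B^i_{ab}$ over $i$ is $2\langle\omega_a,\omega_b\rangle$. This is positive when $a,b$ lie in the same component. To see this, write the Gram matrix of the roots as $\mathbf I-\mathbf N$, with $\mathbf N$ entrywise nonnegative. It is positive definite, so $\mathbf N$ has spectral radius below one by Perron–Frobenius. The Gram matrix of the $\omega_a$ is its inverse $\sum_{k\ge0}\mathbf N^k$, whose entries are positive within each component.

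Put $q_i=Q_{io}>0$. For every $t\in\mathbb R^T$,

$$\langle\mathbf\Lambda,\mathbf K_t\rangle=\tfrac12\sum_{i,j}(Y_{ij}-Q_{ij})\|x_i(t)-x_j(t)\|^2=\tfrac n2\,t^\top\mathbf Mt,\qquad\mathbf M=4\operatorname{diag}(p)-\sum_iq_i\mathbf B^i.$$

By Lem. 3.2, $\mathbf M\succeq0$ and $\mathbf Mt^\star=0$. The off-diagonal entries of $\mathbf M$ are nonpositive, and they are negative within a component. If $t_a^\star=0$, row $a$ of $\mathbf Mt^\star=0$ therefore forces $t^\star$ to vanish on the whole component of $a$.

It remains to decide when this happens. The group is the product of the groups $\Gamma_C$, which act on mutually orthogonal subspaces. Accordingly $V=\prod_CV_C$, squared distances add over the components, $q$ is a product distribution, and $h(t)=\sum_Ch_C(t_C)$, with each $h_C$ of the form (3).

If $t_C^\star=0$, the marginal of $q$ on $V_C$ is uniform. The block of $\mathbf M$ indexed by $T\cap C$ is then $2\mathbf\Omega_C$, so $\mathbf\Omega_C\succeq0$. Conversely, Jensen's inequality gives

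$$h_C(t_C)\ge\log|V_C|-\Big\|\sum_{a\in T\cap C}t_a\omega_a\Big\|^2+2\sum_{a\in T\cap C}p_at_a^2=h_C(0)+t_C^\top\mathbf\Omega_Ct_C.$$

So if $\mathbf\Omega_C\succeq0$, uniqueness gives $t_C^\star=0$.

**Part 3.** If no component collapses, all $t_a^\star$ are positive. Then $P(t^\star)$ has dimension $r$ and edge graph $G$, and Part 1 finishes the proof. ∎

### A.4 Proof of Cor. 5.2

The graph $G$ is the Cartesian product of the graphs $G_C$ of its components. Let $k$ and $k_C$ be the degrees of $G$ and $G_C$, and let $\mathbf A_C$ be the adjacency matrix of $G_C$. The function $h_C$ is (3) for the target $\mathbf Y_C=(\mathbf A_C+(k-k_C)\mathbf I)/k$ on $G_C$.

If $C$ collapses, the optimum for $\mathbf Y_C$ is zero. Lem. 3.2 then gives $\mathbf 1\mathbf 1^\top/|V_C|-\mathbf Y_C\succeq0$. So the second largest eigenvalue of $\mathbf A_C$ satisfies

$$\lambda_2(\mathbf A_C)+k-k_C\le0.$$

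If $k=k_C$, then $G=G_C$, and a connected graph with $\lambda_2\le0$ is complete multipartite (Smith, 1970). Otherwise $\lambda_2(\mathbf A_C)\le-1$. Two nonadjacent nodes would give $\lambda_2\ge0$ by interlacing, so $G_C$ is complete. Then $\lambda_2=-1$ and $k-k_C=1$, so the remaining factor is a single edge. Both exceptional families have diameter at most two. ∎

### A.5 Proof of Thm. 5.5

The orthogonal projector onto $\ker\mathbf\Lambda\cap\mathbf 1^\perp$ satisfies the hypotheses of Lem. A.2. Its rank is therefore at most $r$, so $\operatorname{rank}\mathbf\Lambda\ge n-1-r$. By Thm. 5.1, $\operatorname{rank}\mathbf K^\star=r$.

Let $\mathbf K'$ and $\mathbf\Lambda'$ be the optimal geometry and stress for $\mathbf Y'$. They are continuous in $\mathbf Y'$ by Lem. 3.1. Since rank is lower semicontinuous, for $\mathbf Y'$ near $\mathbf Y$ we have

$$\operatorname{rank}\mathbf K'\ge r,\qquad\operatorname{rank}\mathbf\Lambda'\ge n-1-r.$$

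By Lem. 3.2, the ranges of these two matrices are orthogonal subspaces of $\mathbf 1^\perp$. Both inequalities must therefore be equalities. ∎

### A.6 Proof of Thm. 5.6

We use the majorization theorem for polygons (Reshetnyak, 1968; see also Sallee, 1973). For every closed polygon $z_1,\dots,z_n$ in a Euclidean space, there is a planar convex polygon $z_1',\dots,z_n'$, possibly degenerate, with the same side lengths and with $\|z'_i-z'_j\|\ge\|z_i-z_j\|$ for all $i,j$.

Apply this to points with Gram matrix $\mathbf K^\star$. By Lem. 3.3, they themselves lie in cyclic order on the boundary of a planar convex polygon. So the rank is at most two.

Suppose the rank is two and some $z_{i-1},z_i,z_{i+1}$ are collinear, possibly with repetitions. They then lie on a supporting line of the polygon. Let $f$ be an affine function that is nonnegative on the polygon and vanishes exactly on this line. Lem. 3.2 gives $\sum_j\Lambda_{ij}f(z_j)=0$. The terms with $j\in\{i-1,i,i+1\}$ vanish, and all other $\Lambda_{ij}$ are positive. Hence all the points lie on the line, a contradiction. So every $z_i$ is a proper corner. ∎

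### A.7 Proof of Thm. 5.7

Realize $\mathbf K^\star$ by points $z_{a,i}$, where $z_{a,0}$ is the root. Put $y_{a,e}=z_{a,e}-z_{a,e-1}$. By invariance, $\langle y_{a,e},y_{b,f}\rangle$ takes one value $U_{ef}$ when $a=b$ and one value $U'_{ef}$ when $a\ne b$. Put $\tau_e=\sqrt{U_{ee}}$, $\mathbf N=\mathbf U-\mathbf U'$ and $\kappa=k/(k-1)$.

**Straightening.** From $\|\sum_ay_{a,e}\|^2\ge0$ we get $N_{ee}\le\kappa\tau_e^2$. For $a\ne b$, the matrix $2\mathbf N$ is the Gram matrix of the vectors $y_{a,e}-y_{b,e}$. Cauchy–Schwarz thus gives

$$U_{ef}\le\tau_e\tau_f,\qquad N_{ef}\le\kappa\tau_e\tau_f.\tag{6}$$

Squared distances within an arm are sums of entries of $\mathbf U$. For $a\neq b$ and $i\le j$,

$$\|z_{a,j}-z_{b,i}\|^2=2\sum_{e,f\le i}N_{ef}+2\sum_{e\le i<f\le j}N_{ef}+\sum_{i<e,f\le j}U_{ef}.$$

The straight star with increments $\tau_eu_a$ has the same edge lengths and attains equality throughout (6). It therefore stretches the optimum, and by Lem. 3.3 it has geometry $\mathbf K^\star$.

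**Positivity.** Consider straight stars with arbitrary increments $\xi_eu_a$, $\xi\in\mathbb R^\ell$. Each squared distance is a quadratic form in $\xi$ with nonnegative coefficients. An edge gives $\xi_e^2$, while the root and a leaf, which are nonadjacent, give $(\sum_e\xi_e)^2$. Pairing the Gram matrix with $\mathbf\Lambda$ therefore yields a form $\xi^\top\mathbf M\xi$ with $\mathbf M\succeq0$ and all off-diagonal entries negative. Since $\mathbf M\tau=0$ and $\tau\ge0$, either all $\tau_e$ are positive or all vanish.

If they all vanish, then $\mathbf K^\star=0$, and $\mathbf Q$ is an outer product of two vectors that are invariant under permutations of the arms. Let $f$ be $1$ on the first arm, $-1$ on the second, and $0$ elsewhere, including the root. Then $f^\top\mathbf Qf=0$. On the other hand $f^\top\mathbf Yf>0$, because $\ell\ge2$ and an irreducible target on a tree is positive on every edge. This contradicts $\mathbf\Lambda\succeq0$. Hence $R_i=\tau_1+\dots+\tau_i$ is positive and strictly increasing, and the rank is $k-1$. ∎
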